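\documentclass[titlepage,12pt]{article}
\usepackage[reqno]{amsmath}
\usepackage{amsthm,amssymb,mathrsfs}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bRn}{\mathbb{R}^n}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Li}{\mathscr{L}^\infty}
\newcommand{\Lo}{\mathscr{L}^1}
\newcommand{\ii}[2]{[\![#1:#2]\!]}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[teo]{Assumption}
\newtheorem{rem}[teo]{Remark}
\newtheorem{dfn}[teo]{Definition}
\newtheorem{example}[teo]{Example}

\begin{document}

\begin{titlepage}
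\vglue 0.5cm
\begin{center}
{\large\bf A Direct Proof of the Method of Characteristics for Convex Bolza Problems Governed by Stochastic Difference Equations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 1cm
\noindent{\bf Abstract}.\quad
\'Alvarez, Deride and Hermosilla have described the subgradients of the value function of a non-anticipative convex Bolza problem by means of a stochastic Hamiltonian system in discrete time. Their argument passes through a dual problem and rests on the multiplier theorems of Rockafellar and Wets. We give a short proof that uses neither. Beyond finite-dimensional convexity and basic measure theory, it needs only the Hahn--Banach and Radon--Nikodym theorems. A single separation produces finitely additive multipliers. The multiplier of time $t$ has one local density on the $\sigma$-field of time $t$ and another on that of time $t+1$, and the adjoint process is given by an explicit formula in these two densities. The qualification conditions are unchanged. The original statement needs two corrections, concerning the measurability of the Lagrangians and the intermediate times, and we show by examples that both are necessary.

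\vskip 0.5cm
\noindent{\bf Keywords}: Convex Bolza problems, Stochastic difference equations, Hamiltonian systems, Integrable multipliers, Bounded recourse

\vskip 0.25cm
\end{titlepage}

\section{Introduction}

Let $(\Omega,\mathscr{A},\mu)$ be a probability space with a filtration $\G_\tau\subset\dots\subset\G_T\subset\mathscr{A}$, where $\tau<T$ are integers. We consider the problem
\begin{equation}\label{P}\tag{P}
\text{Minimize }\ \E\Big[\sum_{t=\tau+1}^T L_t(\omega,x_{t-1},\Delta x_t)\Big]+g(\E[x_T])
\quad\text{subject to }\ \E[x_\tau]=\xi
\end{equation}
over bounded adapted processes in $\bRn$. Here $\Delta x_t=x_t-x_{t-1}$, and the costs are convex and may take the value $+\infty$. The optimal value $\V_\tau(\xi)$ is a convex function of $\xi$.

The method of characteristics describes the subgradients of a value function through the trajectories of a Hamiltonian system. For deterministic convex problems it is due to Rockafellar and Wolenski \cite{RocWol} in continuous time and to Deride and Hermosilla \cite{DH} in discrete time. The version for \eqref{P} is the main result of \'Alvarez, Deride and Hermosilla \cite[Theorems 3.2 and 3.3]{ADH}. Its difficult half constructs an \emph{integrable} adjoint process from a subgradient of $\V_\tau$. In \cite{ADH} this is done by introducing a dual value function, proving weak and strong duality, and invoking Theorems 4--6 of Rockafellar and Wets \cite{RW83}, which supply the multipliers.

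The usual route to integrable multipliers goes back to \cite{RW76}. One finds multipliers in $(L^\infty)^*$ and then eliminates their singular parts in the sense of Yosida and Hewitt \cite{YH}. The shortest such proof we know is that of Pennanen and Perkki\"o \cite[Theorems 1, 4--6 and 14]{PP18}; the extension in \cite{PP22} covers bounded recourse. It removes the singular parts by backward recursion. Each step recenters one regular part and modifies all earlier multipliers through the adjoint of a conditional expectation. The recourse hypothesis is verified by measurable selection, and pointwise conditions come from the interchange rule for normal integrands. A recursive elimination is also used in \cite{EVZ}, for bounded decision sets.

Our contribution is a proof in which this recursion is replaced by a formula. Separation gives, for each $t<T$, a linear functional $\pi_t$ on the bounded $\G_{t+1}$-measurable random vectors. Outside events of arbitrarily small probability, $\pi_t$ has a density $r_t$, and its restriction to $\G_t$ has a density $q_t$. In general $q_t\ne\E[r_t\mid\G_t]$. We show that the difference is an inward normal to the state constraint, so that adding it to $r_t$ preserves the subgradient inequality. The adjoint process is then
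\begin{equation}\label{eq:formula}
p_t=r_t+q_t-\E[r_t\mid\G_t].
\end{equation}
The proof uses no dual problem, no conjugate of an integral functional, no interchange rule and no measurable selection theorem.

Several ingredients are borrowed. Separating in $L^\infty$ first, and recentering a regular part, are ideas of \cite{RW76,PP18}. Lemma~\ref{lem:density} is a form of the Yosida--Hewitt theorem, which we prove by the argument familiar from the biting lemma \cite{BC}. The sign of $q_t-\E[r_t\mid\G_t]$ is analogous to the conditional Fatou lemma in several dimensions \cite{BES}. What we add is the direct comparison of the two densities of one functional, which leads to \eqref{eq:formula}.

Two points of \cite{ADH} are false as printed, and we correct them. First, $L_t$ must be $\G_t$-measurable, and not merely $\mathscr{A}$-measurable, for a Hamiltonian trajectory to exist. Second, the inclusion $-\E[p_s]\in\partial\V_s(\E[x_s])$ can fail at intermediate times $s>\tau$. We prove it when $\E[p_s\mid\G_s]$ is constant, and give an inequality that holds at every time. Section~\ref{sec:LQ} contains a counterexample for each point. Everything else in the two theorems is proved as stated there.

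\subsection{Notation and essentials}

We write $\ii{i}{j}=\{i,\dots,j\}$ and $\E^t=\E[\,\cdot\mid\G_t]$, and we usually omit $\omega$. For a $\sigma$-field $\G\subset\mathscr{A}$, the spaces $\Li(\G)$ and $\Lo(\G)$ consist of the $\G$-measurable $\bRn$-valued functions that are essentially bounded and integrable, respectively. \emph{Summable} means integrable with finite integral. The relation $w\in\partial\varphi(z)$ means that $\varphi(z')\ge\varphi(z)+\langle w,z'-z\rangle$ for all $z'$. This forces $\varphi(z)<+\infty$ unless $\varphi\equiv+\infty$.

We use the Hahn--Banach theorem in the following form \cite[Ch.~I, Lemma 2.1 and Proposition 5.2]{ET}: \emph{a convex function on a normed space that is finite at $0$ and bounded above near $0$ has a continuous linear subgradient at $0$.} We also use these facts in $\bRn$ \cite[\S\S6, 10, 23]{Roc70}:
\begin{itemize}
\item A convex set $C$ satisfies $\inte C=\inte\cl C$. If $z\in C$ and $z_0\in\inte C$, then $(1-\lambda)z+\lambda z_0\in\inte C$ for $0<\lambda\le1$.
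\item A proper convex function $\varphi$ is continuous on $\inte\dom\varphi$. If it is also lower semicontinuous (l.s.c.), its conjugate $\varphi^*$ is proper, and each of $p\in\partial\varphi(v)$ and $v\in\partial\varphi^*(p)$ is equivalent to $\varphi(v)+\varphi^*(p)=p\cdot v$.
\end{itemize}

\section{Stochastic Convex Bolza Problems}

For $s\in\ii{\tau}{T-1}$, let $\mathscr{N}_s=\Li(\G_s)\times\dots\times\Li(\G_T)$ and
\[
J_s(y)=\E\Big[\sum_{t=s+1}^T L_t(y_{t-1},\Delta y_t)\Big]+g(\E[y_T]),\qquad
\V_s(\xi)=\inf\{J_s(y)\mid y\in\mathscr{N}_s,\ \E[y_s]=\xi\}.
\]
The standing hypotheses, for every $t\in\ii{\tau+1}{T}$, are
\begin{equation}\tag{A}\label{A}
\begin{cases}
L_t\text{ is a normal convex integrand with respect to }\G_t,\\
g\text{ is proper, convex and l.s.c.,}
\end{cases}
\end{equation}
and
\begin{equation}\tag{B}\label{B}
\begin{cases}
\text{for each $\rho>0$ there is a summable $\gamma$ such that, a.s.,}\\
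L_t(a,v)\ge\gamma\text{ whenever }|a|,|v|\le\rho.
\end{cases}
\end{equation}
The first line of \eqref{A} means that each $L_t(\omega,\cdot,\cdot)$ is proper, convex and l.s.c., and that its epigraph is a $\G_t$-measurable set-valued map of $\omega$. A set-valued map $S$ is $\G$-measurable if $\{\omega\mid S(\omega)\cap U\ne\emptyset\}\in\G$ for every open $U$. It follows that $L_t(a,v)$ is $\G_t$-measurable whenever $a$ and $v$ are \cite[Proposition 14.28]{RW98}. By \eqref{B}, $J_s$ is well defined with values in $\bR\cup\{+\infty\}$.

\begin{rem}
Hypothesis \eqref{A} is printed in \cite{ADH} with $\mathscr{A}$ in place of $\G_t$; see Example~\ref{ex:adapted}. In the linear-convex problems of \cite[Section 4]{ADH}, $L_t$ depends on $\omega$ only through a $\G_t$-measurable noise, so the correction does not restrict them.
\end{rem}

It is convenient to write the stage cost in terms of two consecutive states:
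\[
K_t(a,b)=L_t(a,b-a).
\]
The implicit state constraint is the random convex set
\[
\X(t)=\{a\in\bRn\mid K_t(a,b)<+\infty\text{ for some }b\in\bRn\},\qquad \X(T+1)=\bRn.
\]

\subsection{Qualification conditions}

The next three conditions are Assumptions 2.4--2.6 of \cite{ADH}, taken there from \cite{RW83}. Each is required for all $t\in\ii{\tau+1}{T}$.

\begin{assumption}[Bounded recourse]\label{h1}
For each $\rho>0$ there are a summable $\beta$ and a number $\rho'>0$ such that, a.s.:
\begin{itemize}
\item[(a)] $L_t(a,v)\le\beta$ whenever $L_t(a,v)<+\infty$ and $|a|,|v|\le\rho$;
\item[(b)] for each $a\in\X(t)$ with $|a|\le\rho$ there is $b\in\X(t+1)$ with $|b|\le\rho'$ and $K_t(a,b)<+\infty$.
\end{itemize}
\end{assumption}

\begin{assumption}[Strict feasibility]\label{h2}
There are $\bar x\in\mathscr{N}_\tau$, $\varepsilon>0$ and summable $\alpha_{\tau+1},\dots,\alpha_T$ such that $g(\E[\bar x_T])<+\infty$ and, a.s., $L_t(a,v)\le\alpha_t$ whenever $|a-\bar x_{t-1}|\le\varepsilon$ and $|v-\Delta\bar x_t|\le\varepsilon$.
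\end{assumption}

\begin{assumption}\label{h3}
The set-valued map $\X(t)$ is $\G_{t-1}$-measurable.
\end{assumption}

Put $O_t=\inte\X(t+1)$ for $t\in\ii{\tau}{T}$. By Assumption~\ref{h2}, $O_t$ contains a.s.\ the open ball of radius $\varepsilon$ about $\bar x_t$. By Assumption~\ref{h3}, $\{c\in\cl\X(t+1)\}\in\G_t$ for every $c\in\bRn$. A point $a$ lies in $O_t$ exactly when, for some integer $k\geq1$, all rational points within $1/k$ of $a$ lie in $\cl\X(t+1)$. Hence $\{a\in O_t\}\in\G_t$.

The only role of bounded recourse is to let us continue a path at summable cost.

\begin{lemma}\label{lem:continue}
Suppose Assumptions \ref{h1}--\ref{h3} hold and $t\in\ii{\tau+1}{T}$. If $y_{t-1}\in\Li(\G_{t-1})$ lies a.s.\ in $O_{t-1}$, then there is $y_t\in\Li(\G_t)$, lying a.s.\ in $O_t$, such that $K_t(y_{t-1},y_t)$ is summable.
\end{lemma}

\begin{proof}
Take $\rho>\|y_{t-1}\|_\infty$, the corresponding $\rho'$, and $R=\rho'+\|\bar x_t\|_\infty+\varepsilon$. Fix $\omega$ outside a null set. Since $y_{t-1}$ is interior to $\X(t)$, for small $\lambda\in(0,1)$ we can write $y_{t-1}=(1-\lambda)a+\lambda\bar x_{t-1}$ with $a\in\X(t)$ and $|a|\le\rho$. Let $b$ be given by Assumption~\ref{h1}(b). The points $z=(1-\lambda)b+\lambda c$ with $|c-\bar x_t|<\varepsilon$ form an open ball. By convexity and Assumption~\ref{h2}, they all satisfy
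\[
K_t(y_{t-1},z)<+\infty,\qquad z\in O_t,\qquad |z|\le R.
\]
For fixed $z$, these three conditions define an event in $\G_t$. Let $y_t(\omega)$ be the first point satisfying them in a fixed enumeration of $\bQ^n$, and $0$ on the null event where there is none. Then $y_t\in\Li(\G_t)$, and $K_t(y_{t-1},y_t)$ is summable by \eqref{B} and Assumption~\ref{h1}(a).
\end{proof}

\subsection{Local densities}

Let $\pi$ be a continuous linear functional on $\Li(\G)$. We call $r\in\Lo(\G)$ a \emph{local density} of $\pi$ if there are increasing events $B_k\in\G$, with $\mu(B_k)\to1$, such that
\[
\pi(\one_{B_k}z)=\E[\one_{B_k}\,r\cdot z]\qquad\forall z\in\Li(\G),\ \forall k.
\]
We call the $B_k$ \emph{good sets} for $r$. The same identity then holds on every event of $\G$ contained in a good set.

\begin{lemma}[Yosida--Hewitt]\label{lem:density}
Every continuous linear functional $\pi$ on $\Li(\G)$ has a local density.
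\end{lemma}

\begin{proof}
The set function $\nu(A)=\sup\{\pi(\one_Az)\mid\|z\|_\infty\le1\}$ is finitely additive on $\G$, and $0\le\nu\le\|\pi\|$. Let
\[
m=\lim_{\delta\downarrow0}\ \sup\{\nu(A)\mid\mu(A)\le\delta\}.
\]
Choose $A_j$ with $\mu(A_j)\le2^{-j}$ and $\nu(A_j)\to m$, and put $B_k=\Omega\setminus\bigcup_{j\ge k}A_j$. Suppose $D_j\subset B_k$ and $\mu(D_j)\to0$. Then $D_j$ and $A_j$ are disjoint for $j\ge k$, so
\[
m\ge\limsup_j\nu(A_j\cup D_j)=m+\limsup_j\nu(D_j).
\]
Thus $\nu(D_j)\to0$. For each $e\in\bRn$, the set function $A\mapsto\pi(\one_{A\cap B_k}e)$ is therefore countably additive, and it vanishes on null sets. By the Radon--Nikodym theorem and uniform approximation by simple functions, $\pi$ has a density on $B_k$. These densities agree a.s.\ on overlaps and so define a function $r$. It is integrable because $\E[\one_{B_k}|r|]\le\|\pi\|$ for all $k$.
\end{proof}

\section{Discrete-time method of characteristics}

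The Hamiltonians are $H_t(a,p)=\sup_{v}\{p\cdot v-L_t(a,v)\}$. The inclusion $(-w,v)\in\partial H_t(a,p)$ means that
\begin{equation}\label{eq:saddle}
H_t(a',p)+w\cdot(a'-a)\le H_t(a,p)\le H_t(a,p')-v\cdot(p'-p)\qquad\forall a',p'\in\bRn.
\end{equation}
Let $\mathscr{P}_\tau$ be the set of processes $(p_\tau,\dots,p_T)$ such that $p_t\in\Lo(\G_{t+1})$ for $t<T$, and $\E^\tau[p_\tau]$ and $p_T$ are constant.

\begin{dfn}
A pair $(x,p)\in\mathscr{N}_\tau\times\mathscr{P}_\tau$ is a \emph{discrete-time Hamiltonian trajectory} if, a.s.,
\begin{equation}\label{eq:ham}
(-\E^t[\Delta p_t],\Delta x_t)\in\partial H_t(x_{t-1},\E^t[p_t])\qquad\forall t\in\ii{\tau+1}{T}.
\end{equation}
It satisfies the \emph{transversality condition} if
\begin{equation}\label{eq:trans}
-p_T\in\partial g(\E[x_T]).
\end{equation}
\end{dfn}

We work with the classical Euler--Lagrange form of \eqref{eq:ham}; compare \cite[Theorem 37.5]{Roc70}.

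\begin{lemma}\label{lem:EL}
For $(x,p)\in\mathscr{N}_\tau\times\mathscr{P}_\tau$, condition \eqref{eq:ham} holds if and only if, a.s.\ and for all $t\in\ii{\tau+1}{T}$,
\begin{equation}\label{eq:EL}
K_t(a,b)\ge K_t(x_{t-1},x_t)+\E^t[p_t]\cdot(b-x_t)-p_{t-1}\cdot(a-x_{t-1})\qquad\forall a,b\in\bRn.
\end{equation}
\end{lemma}

\begin{proof}
Since $\E^t[\Delta p_t]=\E^t[p_t]-p_{t-1}$, inequality \eqref{eq:EL} says that $(\E^t[\Delta p_t],\E^t[p_t])\in\partial L_t(x_{t-1},\Delta x_t)$. So it suffices to show that \eqref{eq:saddle} is equivalent to $(w,p)\in\partial L_t(a,v)$.

As $L_t$ is proper, either condition forces $L_t(a,\cdot)$ to be proper. Either condition then implies $H_t(a,p)=p\cdot v-L_t(a,v)$. Given this equality, the right inequality in \eqref{eq:saddle} holds by the definition of $H_t$. The left one reads
\[
p\cdot v'-L_t(a',v')+w\cdot(a'-a)\le p\cdot v-L_t(a,v)\qquad\forall a',v',
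\]
which is $(w,p)\in\partial L_t(a,v)$.
\end{proof}

The first half of the method needs no qualification condition.

\begin{teo}\label{thm:1}
Let $(x,p)$ be a discrete-time Hamiltonian trajectory that satisfies \eqref{eq:trans} and $(\E[x_\tau],\E[p_\tau])=(\xi,-\eta)$. Then $x$ solves \eqref{P} and $\eta\in\partial\V_\tau(\xi)$. Moreover, for every $s\in\ii{\tau}{T-1}$,
\begin{equation}\label{eq:tail}
J_s(y)\ge J_s(x)-\E\big[\E^s[p_s]\cdot(y_s-x_s)\big]\qquad\forall y\in\mathscr{N}_s,
\end{equation}
and $-\E[p_s]\in\partial\V_s(\E[x_s])$ whenever $\E^s[p_s]$ is constant.
\end{teo}

\begin{proof}
Put $(a,b)=(y_{t-1},y_t)$ in \eqref{eq:EL}, take expectations, and sum over $t>s$. Since $y_t-x_t$ is bounded and $\G_t$-measurable, the linear terms telescope to $p_T\cdot\E[y_T-x_T]-\E[p_s\cdot(y_s-x_s)]$. Adding $g(\E[y_T])\ge g(\E[x_T])-p_T\cdot\E[y_T-x_T]$ gives \eqref{eq:tail}.

If $\E^s[p_s]$ is constant, \eqref{eq:tail} becomes $J_s(y)\ge J_s(x)-\E[p_s]\cdot(\E[y_s]-\E[x_s])$. Taking the infimum over $y$ with $\E[y_s]$ prescribed yields $\V_s(\E[x_s])=J_s(x)$ and $-\E[p_s]\in\partial\V_s(\E[x_s])$. This applies to $s=\tau$ by the definition of $\mathscr{P}_\tau$.
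\end{proof}

We now prove the converse.

\begin{teo}\label{thm:2}
Suppose Assumptions \ref{h1}--\ref{h3} hold. Let $\eta\in\partial\V_\tau(\xi)$, and let $x\in\mathscr{N}_\tau$ solve \eqref{P}. Then there is $p\in\mathscr{P}_\tau$, with $\E[p_\tau]=-\eta$, such that $(x,p)$ is a discrete-time Hamiltonian trajectory satisfying \eqref{eq:trans}.
\end{teo}

\begin{proof}
The hypotheses say that $x$ minimizes $J_\tau(y)-\eta\cdot\E[y_\tau]$ over $\mathscr{N}_\tau$. The minimum is finite by Assumption~\ref{h2} and \eqref{B}. In particular, each $\kappa_t:=K_t(x_{t-1},x_t)$ is summable.

\medskip\noindent\emph{Step 1: Separation.}
For $y\in\mathscr{N}_\tau$ and $u=(u_\tau,\dots,u_T)$, where $u_t\in\Li(\G_{t+1})$ for $t<T$ and $u_T\in\bRn$, set
\[
F(y,u)=\E\Big[\sum_{t=\tau+1}^TK_t(y_{t-1}+u_{t-1},y_t)\Big]+g(\E[y_T]+u_T)-\eta\cdot\E[y_\tau].
\]
The function $\varphi(u)=\inf_yF(y,u)$ is convex, and $\varphi(0)=F(x,0)$ is finite. If all components of $u$ have norm at most $\varepsilon/2$, the choice $y_t=\bar x_t-u_T$ gives
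\[
K_t(y_{t-1}+u_{t-1},y_t)=L_t(\bar x_{t-1}+u_{t-1}-u_T,\ \Delta\bar x_t-u_{t-1})\le\alpha_t
\]
and $\E[y_T]+u_T=\E[\bar x_T]$. So $\varphi$ is bounded above near $0$ and has a subgradient there. That is, there are continuous linear functionals $\pi_t$ on $\Li(\G_{t+1})$, for $t<T$, and a vector $p_T\in\bRn$ such that
\begin{equation}\label{eq:sep}
F(y,u)+\sum_{t=\tau}^{T-1}\pi_t(u_t)+p_T\cdot u_T\ge F(x,0)\qquad\forall y,u.
\end{equation}
Put $\pi_T(z)=p_T\cdot\E[z]$. We test \eqref{eq:sep} in three ways, keeping all unlisted components of $(y,u)$ equal to those of $(x,0)$.
\begin{itemize}
\item Varying $u_T$ gives the transversality condition \eqref{eq:trans}.
\item Taking $y_\tau=x_\tau+z$ and $u_\tau=-z$, with $z\in\Li(\G_\tau)$, gives $\pi_\tau(z)\le-\eta\cdot\E[z]$. Replacing $z$ by $-z$ shows that equality holds.
\item Let $t\in\ii{\tau+1}{T}$, $A\in\G_t$ and $a,b\in\Li(\G_t)$. Take $u_{t-1}=\one_A(a-x_{t-1})$, $y_t=x_t+\one_A(b-x_t)$ and $u_t=x_t-y_t$, or $u_T=\E[x_T-y_T]$ if $t=T$. In $F$ only the term $K_t$ changes, and we get
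\begin{equation}\label{eq:local}
\E\big[\one_A(K_t(a,b)-\kappa_t)\big]\ge\pi_t\big(\one_A(b-x_t)\big)-\pi_{t-1}\big(\one_A(a-x_{t-1})\big).
\end{equation}
\end{itemize}

\medskip\noindent\emph{Step 2: Two densities.}
By Lemma~\ref{lem:density}, each $\pi_t$ with $t<T$ has a local density $r_t\in\Lo(\G_{t+1})$. For $t\le T$, the restriction of $\pi_t$ to $\Li(\G_t)$ has a local density $q_t\in\Lo(\G_t)$. By Step 1 we may take $q_\tau=-\eta$ and $q_T=p_T$. We claim that, a.s.\ and for all $t\in\ii{\tau+1}{T}$,
\begin{equation}\label{eq:point}
K_t(a,b)-\kappa_t\ge q_t\cdot(b-x_t)-r_{t-1}\cdot(a-x_{t-1})\qquad\forall a,b\in\bRn.
\end{equation}
Fix $a,b\in\bQ^n$. Both sides are $\G_t$-measurable, and the right side is summable. By \eqref{eq:local}, the inequality holds after integration over any $A\in\G_t$ contained in a good set for $q_t$ and in a good set for $r_{t-1}$. It therefore holds a.s., simultaneously for all rational $a,b$.

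By continuity it extends to $\inte\dom K_t$, which is nonempty by Assumption~\ref{h2}. For any $z\in\dom K_t$, apply it at $(1-\lambda)z+\lambda z_0$ with $z_0\in\inte\dom K_t$, use the convexity of $K_t$, and let $\lambda\downarrow0$. This proves \eqref{eq:point}.

\medskip\noindent\emph{Step 3: Comparison of the densities.}
For $t\in\ii{\tau}{T-1}$, put $d_t=q_t-\E^t[r_t]$. We claim that, a.s.,
\begin{equation}\label{eq:normal}
d_t\cdot(a-x_t)\ge0\qquad\forall a\in\X(t+1).
\end{equation}
Fix $a\in\bQ^n$. Let $y_t=a$ on the event $\{a\in O_t\}$ and $y_t=\bar x_t$ elsewhere, and put $z=y_t-x_t\in\Li(\G_t)$. Lemma~\ref{lem:continue} continues $y_t$ to a bounded adapted path $y_t,\dots,y_T$ with summable stage costs. For $A\in\G_{t+1}$, add the inequalities \eqref{eq:local} at the times $s=t+1,\dots,T$, with the pairs $(y_{s-1},y_s)$ and the same event $A$. The right sides telescope, and we obtain
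\begin{equation}\label{eq:lower}
\pi_t(\one_Az)\ge\E[\one_Ah]\qquad\forall A\in\G_{t+1},
\end{equation}
where $h=p_T\cdot(y_T-x_T)-\sum_{s>t}\big(K_s(y_{s-1},y_s)-\kappa_s\big)$ is summable.

Now let $A\in\G_t$ be contained in a good set for $q_t$, and let $B_k\in\G_{t+1}$ be the good sets for $r_t$. Using \eqref{eq:lower} on $A\setminus B_k$,
\begin{align*}
\E[\one_A\,q_t\cdot z]=\pi_t(\one_Az)&=\pi_t(\one_{A\cap B_k}z)+\pi_t(\one_{A\setminus B_k}z)\\
&\ge\E[\one_{A\cap B_k}\,r_t\cdot z]+\E[\one_{A\setminus B_k}h].
\end{align*}
As $k\to\infty$, the last line tends to $\E[\one_A\,r_t\cdot z]=\E[\one_A\,\E^t[r_t]\cdot z]$. Since $d_t\cdot z$ is $\G_t$-measurable, it follows that $d_t\cdot z\ge0$ a.s. Thus, a.s., the inequality in \eqref{eq:normal} holds for all $a\in\bQ^n\cap O_t$. These points are dense in $\X(t+1)$, so \eqref{eq:normal} follows.

\medskip\noindent\emph{Step 4: The adjoint process.}
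Set $p_t=r_t+d_t$ for $t<T$; this is formula \eqref{eq:formula}. Then $p_t\in\Lo(\G_{t+1})$, and $\E^t[p_t]=q_t$ for all $t\le T$. In particular $\E^\tau[p_\tau]=-\eta$, so $p\in\mathscr{P}_\tau$. If $K_t(a,b)<+\infty$, then $a\in\X(t)$, and \eqref{eq:normal} gives
\[
-r_{t-1}\cdot(a-x_{t-1})\ge-p_{t-1}\cdot(a-x_{t-1}).
\]
Hence \eqref{eq:point} implies \eqref{eq:EL}, and Lemma~\ref{lem:EL} completes the proof.
\end{proof}

\begin{rem}
The term $d_t$ cannot be dropped. Let $\Omega=[0,1]$ with Lebesgue measure, $\tau=0$, $T=1$ and $g=0$. Let $\G_0$ be trivial and $\G_1$ the Borel $\sigma$-field. Let $L_1(a,v)$ equal $0$ for $a\ge0$ and $+\infty$ otherwise. For $x=0$ and $\eta=-1$, inequality \eqref{eq:sep} holds with $p_1=0$ and any positive functional $\pi_0$ such that $\pi_0(1)=1$. If $\pi_0$ is carried by $[0,1/k]$ for every $k$, then $r_0=0$, and the adjoint $p_0=1$ comes entirely from $d_0$.
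\end{rem}

\section{Two linear-quadratic problems}\label{sec:LQ}

The following examples justify the two corrections to \cite{ADH}. In both, $\Omega=\{-1,1\}$ has the uniform probability on $\mathscr{A}=2^\Omega$, and $n=1$, $\tau=0$, $g=0$. The Lagrangians are finite convex quadratics, so \eqref{B} and Assumptions \ref{h1}--\ref{h3} hold.

\begin{example}[Theorem~\ref{thm:2} fails if $L_t$ is only $\mathscr{A}$-measurable]\label{ex:adapted}
Let $T=1$, let $\G_0=\G_1$ be trivial, and let $L_1(\omega,a,v)=\frac12(v-\omega)^2$. Then $\V_0\equiv\frac12$, so $0\in\partial\V_0(\xi)$, and $x_0=x_1=\xi$ is a minimizer. Condition \eqref{eq:ham} requires $\Delta x_1=p_1+\omega$. This is impossible, since $\Delta x_1$ and $p_1$ are constant.
\end{example}

\begin{example}[The mean of $-p_s$ need not be a subgradient of $\V_s$]
Let $T=2$, let $\G_0$ be trivial and $\G_1=\G_2=\mathscr{A}$, and let
\[
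L_1(\omega,a,v)=\tfrac12(v-3\omega-1)^2,\qquad L_2(\omega,a,v)=\tfrac12(2+\omega)a^2+\tfrac12v^2.
\]
Take $x_0=0$, $x_1=x_2=\omega$, $p_0=p_1=-2\omega-1$ and $p_2=0$. Then
\[
\nabla L_1(x_0,\Delta x_1)=(0,-2\omega-1)=(\Delta p_1,p_1),\qquad
\nabla L_2(x_1,\Delta x_2)=(2\omega+1,0)=(\Delta p_2,p_2).
\]
So $(x,p)$ is a discrete-time Hamiltonian trajectory satisfying \eqref{eq:trans}. On the other hand,
\[
\V_1(\xi)=\min\big\{\tfrac12\E[(2+\omega)y_1^2]\ \big|\ \E[y_1]=\xi\big\}=\tfrac34\xi^2.
\]
Hence $\partial\V_1(\E[x_1])=\{0\}$, whereas $-\E[p_1]=1$. The last assertion of \cite[Theorem 3.2]{ADH} therefore fails at $s=1$, where $\E^1[p_1]$ is not constant. Inequality \eqref{eq:tail} remains valid.
\end{example}

\begin{thebibliography}{99}

\bibitem{ADH} S.~\'Alvarez, J.~Deride and C.~Hermosilla. On the value function of convex Bolza problems governed by stochastic difference equations. arXiv:2601.05207, 2026.

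\bibitem{BES} E.~Babaei, I.~V. Evstigneev and K.~R. Schenk-Hopp\'e. A multidimensional Fatou lemma for conditional expectations. arXiv:1811.00640, 2018.

\bibitem{BC} J.~K. Brooks and R.~V. Chacon. Continuity and compactness of measures. \emph{Adv. Math.}, 37:16--26, 1980.

\bibitem{DH} J.~Deride and C.~Hermosilla. Subgradient evolution of value functions in discrete-time optimal control. Preprint, 2024.

\bibitem{ET} I.~Ekeland and R.~Temam. \emph{Convex Analysis and Variational Problems}. North-Holland, 1976.

\bibitem{EVZ} I.~V. Evstigneev, M.~J. Vanaei and M.~V. Zhitlukhin. Team problems and stochastic programming. arXiv:2509.17222, 2025.

\bibitem{PP18} T.~Pennanen and A.-P. Perkki\"o. Shadow price of information in discrete time stochastic optimization. \emph{Math. Program.}, 168:347--367, 2018. Theorem numbers refer to arXiv:1601.05202.

\bibitem{PP22} T.~Pennanen and A.-P. Perkki\"o. Dual solutions in convex stochastic optimization. arXiv:2205.15825, 2022.

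\bibitem{Roc70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{RW76} R.~T. Rockafellar and R.~J.-B. Wets. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. \emph{Math. Programming Stud.}, 6:170--187, 1976.

\bibitem{RW83} R.~T. Rockafellar and R.~J.-B. Wets. Deterministic and stochastic optimization problems of Bolza type in discrete time. \emph{Stochastics}, 10:273--312, 1983.

\bibitem{RW98} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{RocWol} R.~T. Rockafellar and P.~R. Wolenski. Convexity in Hamilton--Jacobi theory I: Dynamics and duality. \emph{SIAM J. Control Optim.}, 39:1323--1350, 2000.

\bibitem{YH} K.~Yosida and E.~Hewitt. Finitely additive measures. \emph{Trans. Amer. Math. Soc.}, 72:46--66, 1952.

\end{thebibliography}

\end{document}
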